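# Counterfactual Transportability from Diverse Sources: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportability theory asks whether a counterfactual probability can be computed whatever the source domains turn out to be. For many cross-world quantities the answer is negative, and adding sources with the same selection diagram does not change it. Such sources nevertheless constrain the target in different ways. We ask when sufficiently varied sources determine a query for an analyst who assumes only the selection diagrams. We give a necessary and sufficient graphical condition for arbitrary selection diagrams and joint, possibly nested, queries, with all experiments available in each source. When the condition holds, we construct bounds that are valid for any sources and that coincide, for every target model, at finitely many suitable ones. This covers quantities that no experiment in the target identifies. When it fails, no supply of sources determines the query stably. Deciding the condition is NP-complete, and takes polynomial time if the changing variables in each c-component are pairwise confounded.

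## 1. Introduction

Questions about benefit, harm and mediation compare the responses of one individual under incompatible conditions. Since an experiment realizes only one condition per individual, many of these questions remain open after every experiment has been performed (Avin et al., 2005; Shpitser & Pearl, 2007; Correa et al., 2021). Some become answerable with counterfactual randomization, but the joint law of two potential outcomes of one mechanism does not (Raghavan & Bareinboim, 2025; 2026).

One may look for the missing information in other populations. Selection diagrams record which mechanisms may differ between a source and the target (Pearl & Bareinboim, 2011). Correa, Lee and Bareinboim (2022) characterized the counterfactuals that can be transported under such diagrams. Their condition rejects every query with an *inconsistent* counterfactual factor, that is, one that gives two values to the same variable.

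That verdict concerns the least informative sources the diagrams allow, which may all be copies of one another. A hundred hospitals with the same selection diagram therefore count for no more than one. Real hospitals differ, and the differences can be informative.

**Example 1.1** (Two hospitals). Let a binary treatment $X$ and outcome $Y$ satisfy $X\to Y$ and $X\leftrightarrow Y$. Hospitals differ from the target only in how patients come to be treated. The probability of benefit $q=P^*(Y_0=0,Y_1=1)$ is an inconsistent factor. The inequalities of Tian & Pearl (2000), applied in any two hospitals, give

$$P^1(Y=1)-P^1(Y=1\mid do(X=0))\;\le\; q\;\le\; P^2(X=Y). \tag{1}$$

Suppose the first hospital treats everyone who benefits and nobody who is harmed. Suppose the second treats everyone with $Y_0=Y_1=0$ and nobody with $Y_0=Y_1=1$. Then both inequalities are equalities, whatever the law of $(Y_0,Y_1)$. If the remaining patients are treated at random and all four response types occur, the data are strictly positive. The analyst need not know either policy: she computes (1) and finds that its ends agree. ■

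We determine which queries behave in this way, and under which selection diagrams. We make two contributions.

1. **Graphical characterization.** We show that diverse sources stably determine a query exactly when each of its factors is *reportable* (Theorem 4.1). Reportability relaxes consistency by letting variables whose mechanisms change carry information between worlds.
2. **Algorithm and complexity.** We give a sound and complete test, prove that the problem is NP-complete, and identify a broad polynomial-time case (Theorem 5.1).

In Example 1.1 the domain label is an instrument. For that diagram the compatible laws of potential outcomes are known (Balke & Pearl, 1997; Song et al., 2024), and the idea that self-selection reveals joint outcomes belongs to the Roy model (Heckman & Honoré, 1990). Covariates and external datasets are known to narrow counterfactual bounds (Mueller et al., 2022; Sani & Mastakouri, 2023), and optimization methods compute bounds from given data (Zhang et al., 2022; Jalaldoust et al., 2024). Heterogeneity yields point identification under further structure, such as an invariant transition kernel with a rank condition (Wu & Mao, 2025) or invertible mechanisms (Braun et al., 2026). To our knowledge, no earlier result says, for general diagrams and unrestricted mechanisms, which bounds heterogeneity can close.

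Section 2 puts queries in normal form, and Section 3 defines the task. Section 4 states the characterization, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the appendices.

### 1.1. Preliminaries

Each variable $V\in\mathbf V$ has a finite range with at least two values. A structural causal model (SCM) has finitely many independent exogenous variables, with values in standard Borel spaces, and mechanisms $V=f_V(Pa(V),\mathbf U_V)$. We say that $V$ *reads* the members of $\mathbf U_V$.

An SCM is *compatible* with an acyclic diagram $\mathcal G$ if $Pa(V)$ is the parent set in $\mathcal G$ and any two variables reading a common exogenous variable are joined by a bidirected edge. A mechanism may ignore some of its arguments. The words *neighbor*, *clique* and *c-component* refer to bidirected edges.

For an assignment $\mathbf x$ to all of $\mathbf V$ and a set $\mathbf A\subseteq\mathbf V$, put

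$$I_V(\mathbf x)=\mathbb 1[f_V(\mathbf x_{Pa(V)},\mathbf U_V)=x_V],\qquad Q[\mathbf A](\mathbf x)=E\prod_{V\in\mathbf A}I_V(\mathbf x). \tag{2}$$

Thus $Q[\mathbf A](\mathbf x)=P(\mathbf x_{\mathbf A}\mid do(\mathbf x_{\mathbf V\setminus\mathbf A}))$. The list of all these numbers is the model's *table*. A model is *positive* if all entries are positive.

## 2. Counterfactual Queries and Their Factors

A *target model* is an SCM $\mathcal M$ compatible with a given diagram $\mathcal G^*$. A query $q(\mathcal M)$ is the probability that finitely many counterfactual variables, nested or not, take prescribed values. We use the factorization of Correa et al. (2021; 2022), keeping its summation indices symbolic.

Represent the query by an acyclic circuit. Each gate applies some $f_V$ to constants or to outputs of other gates, and some gates have prescribed values. Repeat the following steps, each of which preserves the event.

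- Where a gate with a prescribed value is an argument, substitute that value.
- Merge gates with the same variable and the same arguments.
- Delete unused gates that have no prescribed value.

If two prescriptions conflict, the query is identically zero. We exclude this case from now on.

Give each gate without a prescribed value its own new symbol. Each gate now defines an *atom* $a$, consisting of a variable $V_a$ and an assignment $\alpha_a$ of constants or symbols to $\{V_a\}\cup Pa(V_a)$. The atom asserts that $V_a$ responds to the given parent values with the given value. Distinct atoms of one variable differ on some parent.

**Definition 2.1** (Factor). A *factor* $F$ is the set of atoms whose variables lie in one c-component of the subgraph of $\mathcal G^*$ induced by all the $V_a$. Its set of variables is denoted $\mathbf C(F)$. ■

Let $\theta$ range over assignments of values to the symbols, and let $F^\theta$ be the event that all atoms of $F$ hold under $\theta$. Different factors read disjoint exogenous variables, so

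$$q=\sum_\theta\prod_F P^*(F^\theta). \tag{3}$$

**Example 2.1** (Intermediate confounding). Suppose each of $X,W,M,Y$ is a parent of all the later ones, with no bidirected edges among them. Natural effects through $M$ require

$$P^*(Y_{x',M_x}=y)=\sum_{w,w',m}P^*(W_x=w,W_{x'}=w')\,P^*(M_{xw}=m)\,P^*(Y_{x'w'm}=y).$$

The two atoms of the first factor disagree on $X$ and on $W$. ■

## 3. Learning a Counterfactual from Many Domains

We let each selection diagram describe a whole class of domains.

**Definition 3.1** (Types and sources). A *type* $k$ consists of a diagram $\mathcal G^k$ and a set $\Delta^k\subseteq\mathbf V$ of *discrepant* variables. The remaining variables are *invariant*. They have the same parents, and the same bidirected edges among themselves, in $\mathcal G^k$ and $\mathcal G^*$.

A *source of $\mathcal M$ of type $k$* is an SCM compatible with $\mathcal G^k$ in which each invariant variable keeps its mechanism, its exogenous arguments and their law. ■

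A discrepant variable may read any exogenous variables, old or new, as long as the source remains compatible with $\mathcal G^k$. We fix a finite list of types. Experiments in the target can be included as the type $(\mathcal G^*,\emptyset)$. Two sources *$\delta$-match* if they have the same type and their tables differ by at most $\delta$ in every entry.

**Definition 3.2** (Resolvability). A query is *resolvable* if, for all finite ranges and all $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $\mathcal M,\mathcal M'$ are target models and every source of $\mathcal M$ is $\delta$-matched by a source of $\mathcal M'$, we have $|q(\mathcal M)-q(\mathcal M')|\le\varepsilon$. ■

In words, a rival model that can explain all the sources of the true one must nearly agree with it on the query. The tolerance does not depend on the unknown model, so the precision required of the data can be fixed in advance. This is what we mean by determining a query *stably*.

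The definition allows unlimited data and asks for no formula. Example 1.1 has a more concrete property.

**Definition 3.3** (Closing bounds). *Closing bounds* for $q$ are continuous functions $\underline q,\overline q$ of finitely many tables of specified types such that:

1. for every target model $\mathcal M$ and any sources of $\mathcal M$ of those types, $\underline q\le q(\mathcal M)\le\overline q$;
2. every target model has sources of those types for which $\underline q=\overline q$.

The functions are defined for all arrays with entries in $[0,1]$. ■

**Lemma 3.1** (Use of closing bounds). *Suppose $q$ has closing bounds for all finite ranges. Then $q$ is resolvable. Moreover, take a sequence of sources of $\mathcal M$ whose tables are dense, for each type, among the tables of all sources of $\mathcal M$. The set of values of $q$ compatible with the first $m$ tables has diameter tending to zero.* ■

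The validity of these bounds requires no diversity assumption. Diversity affects only their width, which the analyst observes.

## 4. Counterfactual Resolvability

A discrepant variable that reads all of $\mathbf U_V$ can report how $V$ would respond in another world. Two things limit this. The diagram must allow the shared exogenous variables. Also, the analyst cannot assume that a reporter gives the same answer after its own parents change, although a second reporter may confirm that it does.

**Definition 4.1** (Reportable factor). A factor $F$ is *reportable in type $k$* if $\mathbf C(F)\cap\Delta^k=\emptyset$ and there are sets of *reporters* $\mathbf K_V\subseteq\Delta^k$, one for each invariant $V$, satisfying the following conditions.

**(R1)** If $V,W$ are invariant and either $V=W$ or $V\leftrightarrow W$, then $\{V,W\}\cup\mathbf K_V\cup\mathbf K_W$ is a clique of $\mathcal G^k$.

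**(R2)** Let $\mathbf E_V=\bigcap_{Z\in\mathbf K_V}Pa(Z)$, with parents taken in $\mathcal G^k$ and with $\mathbf E_V=\mathbf V$ if $\mathbf K_V=\emptyset$. The restrictions of $\alpha_a$ to $\mathbf E_{V_a}$, for $a\in F$, agree wherever two of them are defined. ■

In (R2), distinct symbols and constants count as different. If all reporter sets are empty, the definition says that $F$ is consistent and avoids $\Delta^k$. This is the condition of Correa et al. (2022) when all experiments are available.

**Lemma 4.1** (Reportable factors). *If $F$ is reportable in type $k$, then for all finite ranges and every $\theta$, the probability $P^*(F^\theta)$ has closing bounds that are affine in the tables of at most $2^{|F|}$ sources of type $k$.* ■

**Lemma 4.2** (Unreportable factors). *Suppose a query with $\ell$ atoms has a factor that is reportable in no type. For suitable finite ranges, there are positive target models $\mathcal M',\mathcal M_0,\mathcal M_1,\dots$ and numbers $\delta_n\to0$ such that*

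$$q(\mathcal M_n)-q(\mathcal M')\ge2^{-\ell-1}$$

*and every source of $\mathcal M_n$ is $\delta_n$-matched by a source of $\mathcal M'$. If each c-component of each $\mathcal G^k$ contains at most one discrepant variable, one can take $\delta_0=0$.* ■

**Theorem 4.1** (Characterization). *The following are equivalent.*

- *(a) The query is resolvable.*
- *(b) The query has closing bounds for all finite ranges.*
- *(c) Each factor of the query is reportable in some type.*

*If each c-component of each $\mathcal G^k$ contains at most one discrepant variable, they are also equivalent to the exact version of Definition 3.2, with $\varepsilon=\delta=0$.* ■

In the following examples the source and target diagrams are equal, and target experiments are available.

**Example 4.1** (Natural effects). Add to Example 2.1 a parentless discrepant variable $Z$ with $Z\leftrightarrow W$. Taking $\mathbf K_W=\{Z\}$ gives $\mathbf E_W=\emptyset$, so the query is resolvable. If $X\to Z$ is added, then $X\in\mathbf E_W$ for every choice of reporters, and resolvability is lost. ■

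**Example 4.2** (Benefit and the effect on the treated). In Example 1.1, take $\mathbf K_Y=\{X\}$. The entire joint law of $(Y_x)_x$ is then resolvable, for any ranges. In contrast, $P^*(Y_x=y,X=x')$ with $x\ne x'$ is not resolvable, since its factor is inconsistent and contains the discrepant variable. (The counterexample uses more than two treatment values.) If instead the only discrepant variable is a new parentless $Z$, this second query is resolvable exactly when both $Z\leftrightarrow X$ and $Z\leftrightarrow Y$ are present. ■

**Example 4.3** (Reporters that check each other). Let $X_i\to Y$, $X_i\to Z_i$ and $Z_i\leftrightarrow Y$ for $i=1,2$, with $\Delta=\{Z_1,Z_2\}$. Consider $P^*(Y_{00}=y,Y_{11}=y')$. Condition (R1) allows at most one reporter, which leaves a disagreement on $X_1$ or $X_2$. Adding $Z_1\leftrightarrow Z_2$ allows both reporters, and they have no common parent. Additional confounding thus makes the query resolvable. ■

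## 5. A Sound and Complete Algorithm for Resolvability

For a type $k$ and an invariant $V$, let $\mathbf K_V^{\max}$ consist of the discrepant variables that are neighbors of $V$ and of all its invariant neighbors. Condition (R1) forces $\mathbf K_V\subseteq\mathbf K_V^{\max}$, while larger reporter sets make (R2) easier to satisfy.

**Algorithm 1** RESOLVE

**Input:** a query, $\mathcal G^*$, and the types $(\mathcal G^k,\Delta^k)$.
**Output:** a type and reporters for each factor, or FAIL.

1. Compute the factors as in Section 2.
2. For each factor $F$ and each type $k$ with $\mathbf C(F)\cap\Delta^k=\emptyset$:
   - If $(\mathbf K_V^{\max})_V$ satisfies (R1), test (R2) for this family.
   - Otherwise, test (R1) and (R2) for every family of subsets $\mathbf K_V\subseteq\mathbf K_V^{\max}$.
3. If every factor passed some test, return the successful choices. Otherwise return FAIL.

The output specifies the bounds through (3) and formula (5) below.

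**Theorem 5.1** (Completeness and complexity). *RESOLVE succeeds if and only if the query is resolvable. It runs in polynomial time if, in every type, the discrepant variables of each c-component form a clique. In general, deciding resolvability is NP-complete, even for unnested queries and a single type whose diagram is $\mathcal G^*$.* ■

The polynomial case includes all types with one changing mechanism per c-component, and all diagrams whose c-components are cliques.

## 6. Conclusions

We characterized the counterfactual probabilities that diverse sources determine stably (Theorem 4.1) and settled the complexity of recognizing them (Theorem 5.1). A selection node inside a factor prevents its transport, while a suitably placed one outside it can overcome its inconsistency.

The theorem describes what the diagrams permit. It does not say that the closing sources are common in a given application, and those we construct depend strongly on latent response types. Our necessity proof chooses the ranges, so further queries may be resolvable for particular small ranges. We have not characterized conditional queries or restricted lists of experiments. We also leave open whether exact and stable resolvability coincide when a c-component contains several discrepant variables.

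## A. Graphical Condition for Resolvability

*Proof of Lemma 3.1.* The bounds are uniformly continuous. Choose $\delta$ so that changing all entries by at most $\delta$ changes each bound by at most $\varepsilon$. At closing sources of $\mathcal M$, both bounds equal $q(\mathcal M)$. At $\delta$-matching sources of $\mathcal M'$, they enclose $q(\mathcal M')$. Hence the two values differ by at most $\varepsilon$.

A dense sequence eventually contains a $\delta$-match of each closing source. The bounds evaluated at those tables confine every compatible value to within $\varepsilon$ of $q(\mathcal M)$. □

### A.1. Bounds for Reportable Factors

*Proof of Lemma 4.1.* Substitute $\theta$ for the symbols, which preserves (R2). Choose a full assignment $\mathbf x$ extending all the restrictions in (R2). Let $\mathbf x^a$ be $\mathbf x$ overwritten by $\alpha_a$, so that atom $a$ has indicator $e_a=I_{V_a}(\mathbf x^a)$. Put

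$$\mathcal A=\{a\in F:\mathbf x^a\ne\mathbf x\},\qquad B=\prod_{a\in F\setminus\mathcal A}I_{V_a}(\mathbf x),\qquad e=(e_a)_{a\in\mathcal A}.$$

Since $\mathbf C(F)$ is invariant, $(B,e)$ has the same law in the target and in all sources of type $k$. We use one source for each $s\in\{0,1\}^{\mathcal A}$. In that source, write $E^s$ for expectation and $\mu_a=|e_a-s_a|$ for the mismatch of atom $a$. These sources are arbitrary until Step 5.

**Step 1: routes.** Fix a topological order of $\mathcal G^k$. For $a\in\mathcal A$, the set $\mathbf K_{V_a}$ is nonempty. List it in this order as $Z_1,\dots,Z_h$. Let $\mathbf y^i$ agree with $\mathbf x^a$ on $Pa(Z_1)\cap\dots\cap Pa(Z_i)$ and with $\mathbf x$ elsewhere. By the choice of $\mathbf x$, we have $\mathbf y^h=\mathbf x$. The *route* of $a$ is the sequence $(Z_1,\mathbf y^1),(Z_2,\mathbf y^2),\dots$, stopped at the first pair with $\mathbf y^i=\mathbf x$.

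A *register* is a pair $r=(Z,\mathbf y)$ on some route. It is *terminal* if $\mathbf y=\mathbf x$. Note that $\mathbf y$ differs from $\mathbf x$ only on $Pa(Z)$. Define

$$Z_r=f_Z(\mathbf y_{Pa(Z)},\mathbf U_Z),\qquad J_r=\mathbb 1[Z_r=x_Z]=I_Z(\mathbf y),\qquad J=\prod_{r\text{ terminal}}J_r.$$

The number $p_s=E^s[BJ]$ is a table entry, since all its indicators are evaluated at $\mathbf x$.

**Step 2: comparing reporters.** Let $\mathrm{Succ}(r)$ be the set of registers that immediately follow $r$ on some route. Set $\lambda_r=0$ for terminal $r$, and otherwise

$$\lambda_r=(1-J_r)\prod_{r'\in\mathrm{Succ}(r)}J_{r'}.$$

Suppose $r'=(Z',\mathbf y')$ follows $r=(Z,\mathbf y)$. The assignments $\mathbf y$ and $\mathbf y'$ agree on $Pa(Z')$. They also agree at $Z'$, because $Z'$ comes after $Z$ and so is not a parent of $Z$. Hence $J_{r'}=I_{Z'}(\mathbf y)$, and $E^s\lambda_r$ is a difference of two table entries.

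**Step 3: comparing a reporter with its atoms.** For $r=(Z,\mathbf y)$, let $\mathrm{St}(r)$ be the set of atoms whose routes start at $r$. For a value $z$ of $Z$, define a score and its maximum by

$$g_r(z,\mu)=\sigma(z)\sum_{a\in\mathrm{St}(r):\,x^a_Z=z}\mu_a,\qquad \varphi_r(\mu)=\max_z g_r(z,\mu),$$

where $\sigma(x_Z)=-1$ and $\sigma(z)=1$ otherwise. The signs give three facts.

- (i) Some maximizer differs from $x_Z$.
- (ii) If $\mu$ vanishes on $\mathrm{St}(r)$, every value is a maximizer.
- (iii) If $\mu$ does not vanish on $\mathrm{St}(r)$, then $x_Z$ is not a maximizer.

The regret $\rho_r=\varphi_r(\mu)-g_r(Z_r,\mu)$ is a nonnegative integer. For $a\in\mathrm{St}(r)$, the assignments $\mathbf x^a$ and $\mathbf y$ agree on $Pa(Z)$. Therefore

$$g_r(Z_r,\mu)=\sum_{a\in\mathrm{St}(r)}\sigma(x_Z^a)\,I_Z(\mathbf x^a)\,\mu_a.$$

Each $\mu_a$ is $I_{V_a}(\mathbf x^a)$ or its complement, so $E^s g_r(Z_r,\mu)$ is linear in the table.

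The quantity $E^s\varphi_r(\mu)$ need not be observable, but its sum over the sources is a known constant. Indeed, $e$ has the same law in all of them, and $s\mapsto\mu$ is a bijection for each fixed $e$. Thus

$$\sum_sE^s\varphi_r(\mu)=\sum_{\nu\in\{0,1\}^{\mathcal A}}\varphi_r(\nu).$$

Put $\gamma_s=E^s\sum_r(\lambda_r+\rho_r)\ge0$. We have shown that $\Gamma=\sum_s\gamma_s$ is an affine function of the tables.

**Step 4: validity.** Suppose $J=1$ and all $\lambda_r,\rho_r$ vanish. Induction backward along the topological order gives $J_r=1$ for every register. Fact (iii) then gives $\mu=0$. Consequently, pointwise,

$$J\le\mathbb 1[e=s]+\sum_r(\lambda_r+\rho_r). \tag{4}$$

Multiplying by $B$ and taking expectations yields $P^*(B=1,e=s)\ge p_s-\gamma_s$. These probabilities sum to $E[B]$, which is a table entry, and $F^\theta$ is the event $\{B=1,e=\mathbf 1\}$. Hence

$$p_{\mathbf 1}-\Gamma\;\le\;P^*(F^\theta)\;\le\;E[B]-\sum_{s\ne\mathbf 1}p_s+\Gamma. \tag{5}$$

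**Step 5: closing sources.** Given $\mathcal M$ and $s$, let each discrepant $Z$ read exactly the members of those $\mathbf U_V$ for which $Z\in\mathbf K_V$. The invariant readers of any exogenous variable form a clique. By (R1), they still form a clique after their reporters are added. The source is therefore compatible with $\mathcal G^k$.

For a register $r=(Z,\mathbf y)$, define $f_Z$ at the parent values $\mathbf y_{Pa(Z)}$ as follows. If $\mu_a=0$ for all atoms routed through $r$, output $x_Z$. Otherwise output a maximizer of $g_r(\cdot,\mu)$ different from $x_Z$, which exists by (i). The variable $Z$ can compute all the mismatches involved. Distinct registers of $Z$ have distinct parent values, so the definitions do not conflict. Complete the discrepant mechanisms with constants.

By construction and (ii), every $\rho_r$ vanishes. Every atom routed through a nonterminal register passes to one of its successors, so every $\lambda_r$ vanishes. Every route ends at a terminal register, so $J=\mathbb 1[e=s]$. Thus $\Gamma=0$ and $p_s=P^*(B=1,e=s)$, and both inequalities in (5) are equalities. □

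### A.2. Models for Unreportable Factors

Fix a factor $F$ that is reportable in no type. The rival model will impose a parity constraint on its atoms, a device familiar from identification proofs (e.g., Shpitser & Pearl, 2007). The true models will conceal their responses with the generalized inner product of Babai et al. (1992).

**Mechanisms.** Let the range of $V$ contain its constants and symbols as distinct values, a new value $\bot_V$, and a new value $\bot_a$ for each atom $a$ of $V$. Pad it to two values if necessary. The *seed* $w_V$ consists of one bit $b_a$ for each atom of $V$, together with some noise bits.

Define $h_V(\mathbf p,w_V)$ as follows. Reserve one noise pattern for each value of $V$, and output that value when its pattern occurs. On all other patterns,

$$h_V(\mathbf p,w_V)=\begin{cases}\alpha_a(V)&\text{if }\mathbf p=\alpha_a|_{Pa(V)}\text{ and }b_a=1,\\ \bot_a&\text{if }\mathbf p=\alpha_a|_{Pa(V)}\text{ and }b_a=0,\\ \bot_V&\text{if }\mathbf p\text{ matches no atom }a\text{ of }V.\end{cases}$$

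Use enough noise bits that, when they are uniform, a reserved pattern occurs at some variable with probability at most $2^{-\ell-2}$.

If no reserved pattern occurs, the query event holds exactly when all $\ell$ bits $b_a$ equal 1. To see this, proceed inductively through the circuit. Gate $a$ returns $\alpha_a(V_a)$ if its bit and the bits of all its ancestor gates are 1, and returns a $\bot$ value otherwise. Every gate has a prescribed value or is an ancestor of one that does.

**The models $\mathcal M_n$.** Take an exogenous variable $U_i$ for each vertex and each bidirected edge $i$ of $\mathcal G^*$. Let $L(V)$ consist of $V$ and its incident bidirected edges, and let $V$ read $U_i$ for $i\in L(V)$. For each seed position $c$ of $V$ and each $i\in L(V)$, the variable $U_i$ contains independent uniform bits $u_{c,i,0},\dots,u_{c,i,n}$. Set the seed bit in position $c$ to

$$\bigoplus_{i\in L(V)}u_{c,i,0}\;\oplus\;\bigoplus_{j=1}^n\prod_{i\in L(V)}u_{c,i,j}, \tag{6}$$

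and apply $h_V$. All seed bits are independent and uniform, so $q(\mathcal M_n)\ge2^{-\ell}-2^{-\ell-2}$.

**The model $\mathcal M'$.** Choose a tree on the atoms of $F$ in which adjacent atoms have equal or neighboring variables. Give each tree edge an independent uniform bit, read by the variables at its ends. For $a\in F$, let the seed bit be the sum modulo 2 of the incident tree bits, and denote it $b'_a$.

The vector $(b'_a)_{a\in F}$ is uniform on one parity class. Complement one coordinate if necessary so that this class excludes the all-ones vector. Every proper subfamily of the $b'_a$ is then independent and uniform. Let all other seed bits be private, independent and uniform, and apply $h_V$.

We obtain $q(\mathcal M')\le2^{-\ell-2}$. All the models are positive because of the reserved patterns.

We compare their sources through an intermediate class. A *sealed model of type $k$* is an SCM compatible with $\mathcal G^k$ with two properties. Each invariant $V$ has mechanism $h_V$ and a uniform seed $w_V$ of its own as sole exogenous argument. The sets $\mathbf K_V$ of discrepant variables reading $w_V$ satisfy (R1).

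**Lemma A.1.** *Every sealed model has the same table as some source of $\mathcal M'$ of the same type.* ■

*Proof.* Let $a\in F$ have invariant variable $V$. Call $a$ *live* at a full assignment $\mathbf y$ if both of the following hold:

- $\mathbf y$ agrees with $\alpha_a$ on $Pa(V)\cap\mathbf E_V$;
- if $V\in\mathbf E_V$, then $y_V\in\{\alpha_a(V),\bot_a\}$.

If $a$ is not live, $I_V(\mathbf y)$ does not depend on the bit of $a$. Liveness depends only on $\mathbf y_{\mathbf E_V}$, so every $Z\in\mathbf K_V$ can determine it from its parent values.

Construct a source of $\mathcal M'$ as follows. Retain the sealed model's exogenous variables other than the seeds. Let the members of $\mathbf K_V$ read all exogenous arguments that $V$ has in $\mathcal M'$. Let them also read a fresh uniform bit $b''_a$ for each atom $a\in F$ of $V$. Compatibility follows from (R1). Each discrepant variable applies its sealed mechanism to the seeds of $\mathcal M'$ that it can now compute, except that it uses $b''_a$ in place of $b'_a$ whenever $a$ is not live.

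Fix $\mathbf y$. For atoms of $F$ with invariant variables, put $\tilde b_a=b'_a$ if $a$ is live and $\tilde b_a=b''_a$ otherwise. The vector $(I_W(\mathbf y))_{W\in\mathbf V}$ in our source equals the corresponding vector in the sealed model, evaluated at $\tilde b$ and the remaining independent inputs. It therefore suffices to show that $\tilde b$ is uniform. This holds if at least one $b'_a$, $a\in F$, is absent from $\tilde b$.

Suppose none is absent. Then all atoms of $F$ have invariant variables and are live at $\mathbf y$. Replace each value of the form $\bot_a$ in $\mathbf y$ by $\alpha_a(V_a)$. The resulting assignment extends every restriction in (R2). Thus $F$ is reportable, a contradiction. □

The next lemma must handle discrepant variables that read overlapping parts of $L(V)$. We pass to an exchangeable array, as in the theory of hypergraph limits (Austin, 2008), and use the following theorem.

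**Representation theorem** (Aldous, 1981; Hoover, 1979; see Kallenberg, 2005, Corollary 7.23). *Let $\mathcal I$ be finite. Suppose the law of a finite-valued array $(R(t))_{t\in\mathbb N^{\mathcal I}}$ is invariant under separate permutations of $\mathbb N$ in each coordinate. Then, for some measurable $\Phi$, the array has the same law as $\big(\Phi((\xi^A_{t_A})_{A\subseteq\mathcal I})\big)_t$, where all the $\xi^A_{t_A}$ are independent and uniform on $[0,1]$.* ■

**Lemma A.2.** *There are $\delta_n\to0$ such that the table of every source of $\mathcal M_n$ is within $\delta_n$ of that of a sealed model of the same type.* ■

*Proof.* Otherwise, along a subsequence, there are sources $\mathcal N_n$ of $\mathcal M_n$, all of one type, whose tables stay a fixed positive distance from all sealed tables.

**Step 1: a limiting array.** In $\mathcal N_n$, bundle the exogenous variables read only by discrepant variables according to their sets of readers. Only finitely many reading patterns are then possible. Pass to a subsequence in which the exogenous variables have a fixed index set $\mathcal I$ and each $W$ reads a fixed subset $L(W)$. For invariant $V$, this is the set $L(V)$ already defined. Put

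$$\mathbf K_V=\{Z\in\Delta^k:L(V)\subseteq L(Z)\}. \tag{7}$$

These sets satisfy (R1). Indeed, all of $\{V\}\cup\mathbf K_V$ read $U_V$. For invariant neighbors $V,W$, all of $\{V,W\}\cup\mathbf K_V\cup\mathbf K_W$ read the variable on their edge.

Let $R_W$ be the seed of $W$ if $W$ is invariant, and its response function $f_W(\cdot,\mathbf U_W)$ otherwise. The vector $R=(R_W)_W$ takes values in a fixed finite set. The table is a fixed linear function of its law.

Take independent copies $U_i^{(1)},U_i^{(2)},\dots$ of each exogenous variable, and let $R(t)$ be $R$ evaluated at $(U_i^{(t_i)})_i$. Along a further subsequence, all finite-dimensional laws converge. The limit is separately exchangeable and has the following properties.

- **(P1)** $R_W(t)=R_W(t')$ whenever $t$ and $t'$ agree on $L(W)$.
- **(P2)** $R(1,\dots,1)$ and $R(2,\dots,2)$ are independent.
- **(P3)** Let $V$ be invariant and let $S$ be a nonempty set of its seed positions. Let $\chi(\omega)$ be $-1$ raised to the sum of those bits of $R_V(t)$, where $t_{L(V)}=\omega$. Then $E\prod_{\omega\in\{1,2\}^{L(V)}}\chi(\omega)=0$.

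The first two properties hold for every $n$. For the third, put $d=|L(V)|$. If $d=1$, the expectation is always zero. If $d\ge2$, the first sum in (6) cancels when summed over $\omega$. Each product in the second sum contributes $\prod_i(u^{(1)}_{c,i,j}\oplus u^{(2)}_{c,i,j})$, which equals 1 with probability $2^{-d}$. The expectation is therefore $(1-2^{1-d})^{n|S|}$, which tends to zero.

**Step 2: the representation is local.** Apply the representation theorem to the limit. From now on, omit array indices equal to $(1,\dots,1)$.

Use (P1) with $t=(1,\dots,1)$ and with $t'$ equal to 1 on $L(W)$ and 2 elsewhere. It shows that resampling all $\xi^A$ with $A\not\subseteq L(W)$ leaves $R_W$ unchanged almost surely. Thus $R_W$ is almost surely a function of $(\xi^A)_{A\subseteq L(W)}$.

The two vectors in (P2) are also independent and identically distributed given $\xi^\emptyset$. Hence each $P(R=r\mid\xi^\emptyset)$ has variance zero, and $R$ is independent of $\xi^\emptyset$.

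**Step 3: seeds are independent of partial views.** We claim that, for invariant $V$, the seed $R_V$ is uniform and independent of $\Xi_V=(\xi^A)_{A\subsetneq L(V)}$. We use the iterated Cauchy–Schwarz argument of Babai et al. (1992).

For $i\in L(V)$, let $G_i$ be any measurable function of $(\xi^A)_{A\subseteq L(V)\setminus\{i\}}$ with $|G_i|\le1$. Write $G_i(\omega)$ for its value at index $\omega$. For $D\subseteq L(V)$, let $\Omega_D$ consist of the $\omega\in\{1,2\}^{L(V)}$ that equal 1 outside $D$. With $\chi$ as in (P3), define

$$c_D=E\prod_{\omega\in\Omega_D}\Big(\chi(\omega)\prod_{i\in L(V)\setminus D}G_i(\omega)\Big).$$

For $i\in L(V)\setminus D$, let $\mathcal F_i$ be generated by all $\xi^A_{t_A}$ with $i\notin A$. The terms $G_i(\omega)$ are $\mathcal F_i$-measurable. Let $\Pi$ be the product of the other terms. Changing $\omega_i$ from 1 to 2 gives a conditionally independent copy of $\Pi$. Hence

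$$c_D^2\le E\big[E[\Pi\mid\mathcal F_i]^2\big]=c_{D\cup\{i\}}.$$

By (P3), $c_{L(V)}=0$, so $c_\emptyset=E[\chi\prod_iG_i]=0$. Every proper subset of $L(V)$ omits some $i$. The products $\prod_iG_i$ therefore include the indicators of all measurable rectangles in $\Xi_V$. It follows that $E[\chi\mid\Xi_V]=0$ for every nonempty $S$, which proves the claim.

**Step 4: sealing.** Take new independent uniform seeds $w_V$ and independent uniform variables $\zeta_V$ on $[0,1]$. For each invariant $V$, use $\zeta_V$ to generate $\xi^{L(V)}$ from its conditional law given $\Xi_V$ and $R_V=w_V$.

The sets $L(V)$ of distinct invariant variables are incomparable, since each contains its own vertex. No $\Xi_V$ therefore contains a regenerated variable. By Step 3, the joint law of the $\xi^A$ is unchanged, and $R_V=w_V$ almost surely. By Step 2, we may fix $\xi^\emptyset$ at a suitable value without changing the law of $R$.

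Now let each invariant $V$ read only $w_V$. A discrepant $Z$ computes $R_Z$ from the pairs $(w_V,\zeta_V)$ with $Z\in\mathbf K_V$ and from the remaining $\xi^A$ with $\emptyset\ne A\subseteq L(Z)$. The readers of such a $\xi^A$ share an exogenous variable in $\mathcal N_n$, so they form a clique. We have obtained a sealed model whose table is the limit of the tables of $\mathcal N_n$, a contradiction. □

*Proof of Lemma 4.2.* The gap and positivity were established in the construction. Lemmas A.1 and A.2 give the matching.

For the last assertion, take a source of $\mathcal M_0$ and define $\mathbf K_V$ by (7). For each invariant $V$, at most one discrepant variable reads any $U_i$ with $i\in L(V)$. If it reads them all, choose any $i(V)\in L(V)$. Otherwise choose $i(V)$ so that no discrepant variable reads $U_{i(V)}$.

For each seed position $c$ of $V$, replace the input $u_{c,i(V),0}$ by the seed bit itself. This invertible linear change leaves all the bits independent and uniform. A replaced input is needed only by a member of $\mathbf K_V$, which can recover it from $w_V$ and the other inputs. The source has thus been rewritten as a sealed model, and Lemma A.1 matches it exactly. □

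### A.3. The Characterization

*Proof of Theorem 4.1.* Assume (c). Apply Lemma 4.1 to each $F^\theta$ and truncate its bounds to $[0,1]$. Substitute the lower bounds into (3), and then the upper bounds. Since (3) is continuous and nondecreasing in its nonnegative factors, this gives (b). Lemma 3.1 shows that (b) implies (a), and Lemma 4.2 shows that (a) implies (c).

Closing bounds imply the exact version of Definition 3.2 directly. Under the additional hypothesis, the exact version implies (c) by the last assertion of Lemma 4.2. □

## B. Algorithm

*Proof of Theorem 5.1.* (Soundness and completeness) Every family satisfying (R1) is contained in $(\mathbf K_V^{\max})_V$. Enlarging a reporter set shrinks $\mathbf E_V$ and preserves (R2). The algorithm therefore tests condition (c) of Theorem 4.1 exactly.

(Efficiency) The initial circuit needs at most $|\mathbf V|$ gates for each counterfactual variable written in the query, including those in subscripts. Each simplification removes a gate or a nonconstant argument, so step 1 takes polynomial time.

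Suppose the discrepant variables of each c-component form a clique. For equal or neighboring invariant variables $V,W$, every member of $\mathbf K_V^{\max}\cup\mathbf K_W^{\max}$ is a neighbor of both. These members lie in one c-component, so they form a clique. The maximal family thus satisfies (R1), and no enumeration occurs.

(NP-completeness) A type and a family of reporters for each factor form a certificate that can be checked in polynomial time.

For hardness, take a 3-CNF formula in variables $T_1,\dots,T_n$, with three distinct variables in each clause. Build a diagram with parentless vertices $T_1,\dots,T_n,H$. For each clause $j$, add a vertex $Y_j$ whose parents are the variables of the clause, and add $Y_j\leftrightarrow H$. For each $T_i$ in clause $j$, add a vertex $Z_{ji}$ with

$$T_i\to Z_{ji},\qquad Z_{ji}\leftrightarrow Y_j,\qquad Z_{ji}\leftrightarrow H.$$

Use this diagram for the target and for a single type whose discrepant variables are the $Z_{ji}$. Let $\mathbf t_j$ make all three literals of clause $j$ true. The query

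$$P^*\Big(H=1,\ \bigwedge_jY_{j[\mathbf t_j]}=1\Big)$$

has a single factor.

Given a satisfying assignment, choose for each clause $j$ a variable $T_i$ that satisfies it. Put $\mathbf K_{Y_j}=\{Z_{ji}\}$, and leave all other reporter sets empty. Both (R1) and (R2) hold.

Conversely, suppose the factor is reportable. No two discrepant variables are neighbors, so $\mathbf K_{Y_j}$ is empty or consists of a single $Z_{ji}$. In either case $\mathbf E_{Y_j}$ contains a variable of clause $j$. A truth assignment agreeing with all the restrictions in (R2) therefore satisfies every clause. By Theorem 4.1, the query is resolvable exactly when the formula is satisfiable. □
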